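\documentclass[10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,titlesec,cite}
\usepackage[left=1.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{5pt}{}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\Wb}{\boldsymbol{W}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\title{\bf A short proof that two max-out neurons represent PWQ functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

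\begin{document}
\maketitle

\textbf{\textit{Abstract}.} {\bf Value functions in linear model predictive control (MPC) are convex and piecewise quadratic (PWQ). When such functions are learned, it helps to know which neural networks (NN) can reproduce them without error. Teichrib and Schulze Darup proved that two max-out neurons with $s$ channels each suffice for a convex PWQ function of one variable with $s$ segments. Their proof sets up a system of inequalities for all pairs of segments and solves it iteratively. We obtain the same result by factoring the difference of neighboring segments. The argument takes a few lines, gives the weights in closed form, and does not use convexity. A second short argument recovers the two-neuron representation for several variables.}

\section{Introduction}

Many learning-based control schemes replace a control law or a value function by an NN. Structural knowledge about the target can then guide the choice of the topology. In linear MPC, the optimal control law is piecewise affine (PWA), and the optimal value function is convex and PWQ \cite{Bemporad2002}. The PWA case is classical. A continuous PWA function is a difference of two convex ones \cite{Kripfganz1987} and therefore a difference of two max-out neurons \cite{Goodfellow2013}.

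Teichrib and Schulze Darup \cite{Teichrib2022} established the counterpart for convex PWQ functions $\varphi$ of a scalar $x$, using the network input $(x\;\;x^2)^\top$. Their idea, which we keep, is to add a convex PWA function $h$ such that $\varphi+h$ becomes the maximum of its segments. They conjectured that two neurons suffice in every dimension, and they later obtained exact representations of continuous PWQ functions on polyhedral partitions from a decomposition of the same kind \cite{Teichrib2025}. We know the latter article only through its abstract and its authors' summary, so our detailed comparisons refer to \cite{Teichrib2022}. Related results for piecewise polynomials concern max-min formulas \cite{Lai2025} and networks activated by powers of the rectifier \cite{Hu2026}.

The purpose of this paper is a simpler proof of the main result of \cite{Teichrib2022}. It combines two familiar facts. First, polynomials that agree at a point $t$ differ by a multiple of $x-t$. This underlies the truncated power form of splines \cite{deBoor1978} and is also used in \cite{Lai2025,Hu2026}. Second, a finite sequence that first rises and then falls is largest where it turns. Together, they reduce the construction of $h$ to the choice of one sufficiently large number.

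Section~\ref{sec:background} fixes the notation and outlines the original proof. The new proof is contained entirely in Section~\ref{subsec:main}. The rest of Section~\ref{sec:tailored} offers two independent supplements, on the intermediate theorems of \cite{Teichrib2022} and on several variables. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

\section{Preliminaries and background}\label{sec:background}

Let $\Xc\subset\R^n$ be the union of convex polytopes $\Rc_1,\dots,\Rc_s$. We study continuous functions $\varphi:\Xc\to\R$ with
\begin{equation}\label{eq:PWQ}
\varphi(\xb)=\varphi_i(\xb)\quad\text{for }\xb\in\Rc_i,
\end{equation}
where the \emph{segments} $\varphi_i$ are polynomials of degree at most two, defined on all of $\R^n$. For $n=1$, we write
\begin{equation}\label{eq:PWQ1D}
\varphi_i(x)=q_ix^2+l_ix+c_i,\qquad \Rc_i=[t_{i-1},t_i]
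\end{equation}
with real numbers $t_0<\dots<t_s$. As in \cite{Teichrib2022}, the domain $\Xc=[t_0,t_s]$ is bounded. Continuity means that
\begin{equation}\label{eq:continuity}
\varphi_k(t_k)=\varphi_{k+1}(t_k)\quad\text{for }k\in\{1,\dots,s-1\}.
\end{equation}
Convexity of $\varphi$ is assumed only where stated.

\subsection{Neural networks with max-out activations}

A max-out neuron with $p_1$ channels returns the largest of $p_1$ affine functions of its input $\xib$. A max-out-NN with one hidden layer of width $w_1=2$ thus computes
\begin{equation}\label{eq:NN}
\Phi(\xib)=\Wb^{(2)}\!\begin{pmatrix}
\max\limits_{1\le i\le p_1}\{\Wb^{(1)}_i\xib+b^{(1)}_i\}\\
\max\limits_{p_1< i\le 2p_1}\{\Wb^{(1)}_i\xib+b^{(1)}_i\}
\end{pmatrix}+b^{(2)}
\end{equation}
with row vectors $\Wb^{(1)}_i$ and $\Wb^{(2)}$ and scalar biases. If $\xib$ lists the monomials of $\xb$ of degrees one and two, each channel can realize any polynomial of degree at most two.

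\subsection{The original construction}

The main result \cite[Cor.~3]{Teichrib2022} states that every convex $\varphi$ as in \eqref{eq:PWQ1D} equals a network \eqref{eq:NN} with $p_1=s$ and $\xib=(x\;\;x^2)^\top$. The original proof requires $h$ to be continuous and convex and imposes $2s(s-1)$ further inequalities on its coefficients. Tangent and chord estimates show that these constraints suffice \cite[Thm.~1]{Teichrib2022}. An algorithm then enforces them pair by pair, and a case analysis shows that later steps do not undo earlier ones \cite[Thm.~2]{Teichrib2022}. Our proof uses none of these steps.

\section{Explicit max-out-NN for PWQ functions}\label{sec:tailored}

\subsection{Proof of the main result}\label{subsec:main}

Instead of comparing two segments as functions of $x$, we fix $x$ and regard the values of all segments as a sequence. We arrange for this sequence to rise up to the segment that is active at $x$ and to fall afterwards.

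\begin{thm}\label{thm:main}
For every continuous $\varphi$ as in \eqref{eq:PWQ1D}, there are affine functions $h_1,\dots,h_s$ such that
\begin{subequations}\label{eq:max}
\begin{align}
\max_{1\le j\le s}\{h_j(x)\}&=h_i(x),\label{eq:maxH}\\
\max_{1\le j\le s}\{\varphi_j(x)+h_j(x)\}&=\varphi_i(x)+h_i(x)\label{eq:maxSum}
\end{align}
\end{subequations}
for all $i\in\{1,\dots,s\}$ and $x\in\Rc_i$.
\end{thm}

\begin{proof}
By \eqref{eq:continuity}, we can factor
\[
\varphi_{k+1}(x)-\varphi_k(x)=(x-t_k)\,r_k(x)
\]
with affine functions $r_1,\dots,r_{s-1}$. Since $\Xc$ is bounded, there is a $\gamma\ge0$ such that $r_k+\gamma\ge0$ on $\Xc$ for all $k$. Set
\begin{equation}\label{eq:h}
h_j(x):=\gamma\sum_{k=1}^{j-1}(x-t_k)
\end{equation}
and $\psi_j:=\varphi_j+h_j$. Then
\begin{align*}
h_{k+1}(x)-h_k(x)&=(x-t_k)\,\gamma,\\
\psi_{k+1}(x)-\psi_k(x)&=(x-t_k)\,(r_k(x)+\gamma).
\end{align*}
For $x\in[t_{i-1},t_i]$, both differences are nonnegative if $k<i$ and nonpositive if $k\ge i$. Hence, $h_j(x)$ and $\psi_j(x)$ are both largest at $j=i$.
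\end{proof}

By \eqref{eq:maxH}, the convex function $h:=\max_j h_j$ is PWA on the same intervals as $\varphi$. We have thus obtained the type of decomposition sought in \cite{Teichrib2022}, and the network can be read off.

\begin{cor}\label{cor:NN}
Every continuous $\varphi$ as in \eqref{eq:PWQ1D}, convex or not, coincides on $\Xc$ with a max-out-NN that has one hidden layer, $w_1=2$, $p_1=s$, and the input $\xib=(x\;\;x^2)^\top$.
\end{cor}

\begin{proof}
Subtracting \eqref{eq:maxH} from \eqref{eq:maxSum} gives
\[
\varphi(x)=\max_{1\le j\le s}\{\varphi_j(x)+h_j(x)\}-\max_{1\le j\le s}\{h_j(x)\}
\]
on $\Xc$. Every term in braces is affine in $\xib$, so this is \eqref{eq:NN} with $\Wb^{(2)}=(1\;\;{-1})$ and $b^{(2)}=0$.
\end{proof}

This completes the proof of the main result.

\begin{rem}\label{rem:weights}
All weights can be computed in $O(s)$ operations. We have
\[
r_k(x)=(q_{k+1}-q_k)(x+t_k)+l_{k+1}-l_k,
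\]
and $\gamma$ may be taken as the maximum of $0$ and all numbers $-r_k(t_0)$ and $-r_k(t_s)$. With $\alpha_i:=(i-1)\gamma$ and $\beta_i:=-\gamma\sum_{k=1}^{i-1}t_k$, the hidden layer is given by
\begin{align*}
\Wb^{(1)}_i&=(l_i+\alpha_i\;\;\;q_i), & b^{(1)}_i&=c_i+\beta_i,\\
\Wb^{(1)}_{s+i}&=(\alpha_i\;\;\;0), & b^{(1)}_{s+i}&=\beta_i
\end{align*}
for $i\in\{1,\dots,s\}$. Note that $h(x)=\gamma\sum_{k=1}^{s-1}\max\{0,x-t_k\}$ is a scaled convex lifting of the partition. Such a scaling was proposed, without a general proof, for the two-dimensional example in \cite[Sect.~IV-B]{Teichrib2022}.
\end{rem}

\subsection{The original constraints and algorithm}\label{subsec:constraints}

The constraints of \cite{Teichrib2022} are no longer needed for existence, but they remain useful for optimizing over $h$. Differences of neighboring segments also give a short proof of the two theorems about them.

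We first restate the constraints for arbitrary affine functions $h_i(x)=\alpha_ix+\beta_i$. Continuity and convexity of $h$ amount to
\begin{equation}\label{eq:C1}
h_{k+1}(x)-h_k(x)=\delta_k(x-t_k)\quad\text{with }\delta_k\ge0
\end{equation}
for $1\le k<s$. For $j\ne i$, let $T_{ij}$ be the tangent to $\varphi_i$ at the endpoint of $\Rc_i$ nearest to $\Rc_j$. The remaining constraints are
\begin{equation}\label{eq:C2}
\varphi_j(v)+h_j(v)\le T_{ij}(v)+h_i(v)
\end{equation}
for both endpoints $v$ of $\Rc_i$.

The procedure \cite[Alg.~1]{Teichrib2022} starts from $h_1=\dots=h_s=0$ and visits each pair $(i,j)$ with $j\neq i$ once. Let $t$ be the endpoint of $\Rc_j$ nearest to $\Rc_i$. If \eqref{eq:C2} fails for some $v$, the amount of each violation is divided by $|v-t|$, and the largest quotient $\Delta$ is selected. Then $(t-x)\Delta$ is added to $h_1,\dots,h_j$ if $j<i$, and $(x-t)\Delta$ is added to $h_j,\dots,h_s$ if $j>i$.

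\begin{prop}[{\cite[Thms.~1 and 2]{Teichrib2022}}]
Let $\varphi$ as in \eqref{eq:PWQ1D} be convex. Then \eqref{eq:C1} and \eqref{eq:C2} imply \eqref{eq:maxSum}, and the procedure returns a solution of \eqref{eq:C1} and \eqref{eq:C2}.
\end{prop}

\begin{proof}
By \eqref{eq:C2}, the convex function $\varphi_j+h_j-T_{ij}-h_i$ is nonpositive at both endpoints of $\Rc_i$ and hence on $\Rc_i$. Since $T_{ij}\le\varphi_i$, we obtain \eqref{eq:maxSum}.

The procedure preserves \eqref{eq:C1}, because an update raises the $\delta_k$ with $t_k=t$ by $\Delta$ and leaves the others unchanged. By summing \eqref{eq:C1}, we can rewrite \eqref{eq:C2} as
\begin{equation}\label{eq:monotone}
\varphi_j(v)-T_{ij}(v)\le\sum_{k=\min\{i,j\}}^{\max\{i,j\}-1}\delta_k\,|v-t_k|.
\end{equation}
If $v=t$, the left-hand side vanishes by \eqref{eq:continuity}, so there is no violation and no division by zero. The update for $(i,j)$ adds $|v-t|\Delta$ to the right-hand side and thus repairs this pair. No inequality is ever broken afterwards, since the left-hand sides are fixed and the right-hand sides never decrease.
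\end{proof}

\subsection{Several variables}\label{subsec:nD}

For $n>1$, the regions have no natural order, but we can penalize each segment by the distance to its region. This is the exact penalty principle \cite[Prop.~2.4.3]{Clarke1983}. Distance terms were used to represent piecewise smooth functions in \cite[Prop.~11]{Nouiehed2017} and, with the $1$-norm, PWQ functions in \cite[Sect.~3]{Cui2017}. On a bounded domain, this device gives a short proof of \cite[Conj.~1]{Teichrib2022}. In view of \cite{Teichrib2025}, we do not claim that the statement is new.

\begin{thm}\label{thm:nD}
Let $\varphi$ as in \eqref{eq:PWQ} be continuous and let $\Xc$ be convex. Then $\varphi$ coincides on $\Xc$ with a network \eqref{eq:NN} for some $p_1$, where $\xib$ lists the monomials of degrees one and two.
\end{thm}

\begin{proof}
Let $L$ be a common Lipschitz constant of the $\varphi_i$ on the compact set $\Xc$ with respect to the $1$-norm. Every line segment in $\Xc$ splits into finitely many parts that each lie in one region. Hence, $\varphi$ is also $L$-Lipschitz. Define
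\[
d_i(\xb):=2L\min_{\yb\in\Rc_i}\|\xb-\yb\|_1 .
\]
Since $\varphi_i-\varphi$ is $2L$-Lipschitz and vanishes on $\Rc_i$, we have $\varphi_i-d_i\le\varphi$ on $\Xc$, with equality on $\Rc_i$. Therefore,
\begin{equation}\label{eq:nD}
\varphi=\max_i\{\varphi_i-d_i\}
=\max_i\Big\{\varphi_i+\sum_{k\ne i}d_k\Big\}-\sum_{k}d_k .
\end{equation}
The epigraph of $d_i$ is a projection of the polyhedron
\[
\{(\xb,\yb,\tau)\,:\,\yb\in\Rc_i,\ 2L\|\xb-\yb\|_1\le\tau\}
\]
and thus a polyhedron, by Fourier--Motzkin elimination. Being finite on $\R^n$, $d_i$ is consequently a maximum of finitely many affine functions. Sums inherit this property because $\max_a f_a+\max_b g_b=\max_{a,b}\{f_a+g_b\}$. So \eqref{eq:nD} is a finite maximum of quadratic functions minus a finite maximum of affine ones. Repeating terms gives both maxima the same number $p_1$ of channels.
\end{proof}

Unlike Corollary~\ref{cor:NN}, this construction may use far more than $s$ channels.

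\section{Numerical examples}\label{sec:examples}

\subsection{1D PWQ function}

The value function in \cite[Sect.~IV-A]{Teichrib2022} has the breakpoints $(t_0,\dots,t_3)=(-\frac53,-1,1,\frac53)$ and the segments
\[
\varphi_1=11x^2+12x+6,\quad \varphi_2=5x^2,\quad \varphi_3=11x^2-12x+6.
\]
Here, $r_1(x)=-6(x+1)$ and $r_2(x)=6(x-1)$. Remark~\ref{rem:weights} yields $\gamma=16$ and
\begin{align*}
\varphi(x)=\max\{&11x^2+12x+6,\ 5x^2+16x+16,\\
&11x^2+20x+6\}-\max\{0,\ 16x+16,\ 32x\}.
\end{align*}
Consecutive terms of the first maximum differ by $(x+1)(10-6x)$ and $(x-1)(10+6x)$, which have the required signs on $\Xc$.

Our $h$ has the slope jumps $\delta_1=\delta_2=16$. In contrast, \eqref{eq:monotone} with $(i,j)=(2,1)$ and $v=1$ demands $\delta_1\ge22$. Theorem~\ref{thm:main} therefore also produces networks that the original constraints exclude.

\subsection{2D PWQ function}

Let $m(\xb):=\max\{0,x_1,x_2\}$ and $\varphi:=m^2$ on $\Xc=[-1,1]^2$. This convex function has the segments $0$, $x_1^2$, and $x_2^2$. It differs from their maximum at $(-1\;\;0)^\top$, for instance. With $L=2$, the penalties on $\Xc$ are
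\begin{align*}
d_1&=4\max\{0,\ x_1,\ x_2,\ x_1+x_2\},\\
d_2&=4(m-x_1),\qquad d_3=4(m-x_2),
\end{align*}
and inserting them into \eqref{eq:nD} gives the two neurons.

\section{Conclusions and outlook}\label{sec:conclusions}

The representation of a univariate PWQ function by two max-out neurons with $s$ channels follows from one factorization and one sign check (Thm.~\ref{thm:main} and Cor.~\ref{cor:NN}). The proof only needs the quotients $r_k$ to be bounded below on $\Xc$. It therefore applies unchanged to continuous piecewise polynomials of any degree, provided that $\xib$ contains the corresponding powers of $x$.

For several variables, Theorem~\ref{thm:nD} keeps the two neurons but is wasteful with channels. An equally short construction with few channels would be of interest for the partitions that arise in MPC.

\end{document}
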